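# Networks of Alliances and the Distribution of Military Power

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which distributions of military power a network of alliances can keep at peace. We use the model of Jackson and Nei (2015), with $n$ countries, arbitrary additive strengths, and a constant defensive advantage $\gamma>1$. One explicit index $Q$ of the concentration of power gives the answer. If $Q$ exceeds a constant depending only on $\gamma$, every network leaves some country vulnerable. If $\gamma>2$ and $Q$ is below another such constant, then for suitably chosen and arbitrarily small gains from trade, some network is stable whatever the spoils of war. For $\gamma\le2$ the same holds with $Q\log^*n$ in place of $Q$, and for $\gamma<2$ this extra factor is of the right order. For large worlds with one great power and many small countries we find the exact threshold: the great power's share of world strength is $\big(\frac{\gamma-1}{\gamma+1}\big)^2$. If in addition the small countries are identical, their number is a multiple of three, and $\gamma\ge2$, the same threshold can be reached without trade, provided that countries look one step ahead before dropping an ally.

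## 1 Introduction

> The strong do what they can and the weak suffer what they must. *Thucydides, Book V*

The doctrine of the balance of power holds that the weak need not suffer, because suitable alliances can leave every would-be aggressor facing a superior force. Whether such alliances exist depends on how power is distributed. In this paper we determine for which distributions they do.

We build on Jackson and Nei (2015). In their model a country can lead its allies in an attack, and the target is defended by those of its own allies who have not joined the attackers. They prove that purely military motives never sustain a nonempty stable network, and that trade can. Trade works through two channels. It holds in place alliances that deter attacks, and it makes partners reluctant to attack each other. Only the first channel works regardless of the spoils of war, and they call the networks that it supports *strongly* war and trade stable. Their existence theorem gives a sufficient condition when all countries are identical. It does not say when the weak can be protected from the strong.

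We assume that strengths $M_1\ge\dots\ge M_n>0$ add up within coalitions, and that an attack succeeds when the attackers are more than $\gamma>1$ times as strong as the defenders. The relevant measure of concentration turns out to be

$$Q=\min_{1\le t\le n}\ \frac{M_1+M_t\ln n}{M_t+M_{t+1}+\dots+M_n}.$$

This index is small when some group of weak countries is collectively much stronger than the strongest country, and each member of the group holds only a small part of the group's strength.

Our main result is that $Q$ decides whether peace by deterrence is possible, for every $n$ and every distribution of strength, up to constants that depend only on $\gamma$. When $Q$ is large, every network leaves some country vulnerable (Theorem 1). When $Q$ is small and $\gamma>2$, some network is strongly war and trade stable for suitable trade payoffs (Theorem 3). The countries ranked between the strongest and the weak group can be arranged in any number of poles, of any sizes. When $\gamma\le2$, we need $Q\log^*n$ to be small, where $\log^*$ is the iterated logarithm. For $\gamma<2$ this factor cannot be avoided.

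We also obtain exact thresholds. If the strongest country holds more than the share $\big(\frac{\gamma-1}{\gamma+1}\big)^2$ of world strength, then only a bounded number of countries, independent of $n$, can be protected against attackers who may add one alliance (Theorem 2). Below that share, in a large world whose other countries are small, everyone can be protected (Proposition 2). If the small countries are identical and all countries have the same trade payoffs, too many trading partners destroy strong stability, just as too few do (Proposition 3).

Finally, we ask whether trade is needed. In the original definition of stability, attackers look one alliance ahead, while a country that drops an ally does not. We give both the same foresight. In large worlds with one great power and identical small countries, whose number is a multiple of three, the exact threshold can then be reached without trade if and only if $\gamma\ge2$ (Theorem 4).

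The closest earlier work, besides Jackson and Nei (2015), is that of Cai and Kimya (2023). They showed that farsighted countries can keep the peace without trade, because a first attack may set off further conflict. So the possibility of peace without trade is theirs. Our mechanism differs, since in our networks every available attack loses outright. Limited foresight in network formation is studied in general by Herings, Mauleon and Vannetelbosch (2019). Other network models of conflict, with different technologies, include Hiller (2017), König et al. (2017) and Li et al. (2017). Powell (1996) analyzes the distribution of power in bilateral disputes and reviews the older debate. Martin, Mayer and Thoenig (2008) find that multilateral openness can raise the risk of war, for a reason different from ours.

Our methods borrow from coding theory. A country survives only if its set of allies differs substantially from everyone else's, so these sets must form an error-correcting code. Theorem 2 adapts the averaging argument of Plotkin (1960), and our constructions use random selection in the tradition of Gilbert (1952). The additional difficulties are that coordinates have arbitrary weights and that alliances are mutual, so that every protector also needs protection.

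## 2 The Model

### 2.1 Countries, Networks and Wars

The set of countries is $N=\{1,\dots,n\}$, with $n\ge3$. A *world* is a list of strengths $M_1\ge\dots\ge M_n>0$, and $M(C)=\sum_{i\in C}M_i$. Throughout, $\gamma>1$ is fixed. A network $g$ is a set of unordered pairs, called alliances. We write $N_i$ for the set of allies of $i$, $d_i$ for their number, and $\bar N_i=N_i\cup\{i\}$.

Country $i$ is *vulnerable* if, for some leader $j\ne i$ and some coalition $C$ with $j\in C\subset\bar N_j\setminus\{i\}$,

$$M(C)>\gamma M(\bar N_i\setminus C).$$

This is the main ("NN") definition of Jackson and Nei. A network is *peaceful* if no country is vulnerable.

A country is *exposed* at $g$ if it is vulnerable at $g$ or at $g+jk$ for some $jk\notin g$. Otherwise it is *secure*, and a network is secure if all countries are. Enlarging an attacking coalition can only help it, so $i$ is secure exactly when

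$$M(C)\le\gamma M(\bar N_i\setminus C)\quad\text{for } C=(\bar N_j\cup\{k\})\setminus\{i\}\text{ and all } j,k\ne i.\tag{1}$$

We call $k$ the *recruit*. The case $k\in\bar N_j$ is allowed.

### 2.2 War and Trade Stable Networks

Country $k$ earns a trade payoff $u_k(g)$, and receives spoils $E_{ik}(g,C)\ge0$ from conquering $i$ as a member of $C$. Let $g-i$ be $g$ without the alliances of $i$. Country $i$ is *vulnerable despite trade* if it is vulnerable to some $C$ with $u_k(g-i)+E_{ik}(g,C)\ge u_k(g)$ for all $k\in C$, strictly for at least one. Following Jackson and Nei, $g$ is *war and trade stable* if:

- **ES1.** No country is vulnerable despite trade.
- **ES2.** No new alliance $jk$ raises the trade payoff of one partner without lowering that of the other. Nor can $j$ and $k$ profit by forming $jk$ and joining a coalition to which some country is then vulnerable despite trade.
- **ES3.** A country whose trade payoff would rise from dropping an alliance would be vulnerable despite trade after dropping it.

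The network is *strongly war and trade stable* if this holds for all nonnegative spoils. It is *pairwise stable* (Jackson and Wolinsky, 1996) if the first sentence of ES2 holds and no country can raise its trade payoff by dropping an alliance.

**Proposition 1.** *A network is strongly war and trade stable if and only if it is secure and pairwise stable. Every network is pairwise stable for some payoffs $u_i=f_i(d_i)-cd_i$ with each $f_i$ concave and nondecreasing, and these payoffs can be arbitrarily small.*

The "if" part is in Proposition 1 of Jackson and Nei, and the converse uses the argument behind their nonexistence theorem. Thus some pattern of trade makes peace strongly stable exactly when a secure network exists.

## 3 Nonexistence of Peaceful and Secure Networks

Our first result does not depend on how alliances are formed.

**Theorem 1.** *In every world and every network, at most $2n^{4(\gamma+1)^2/Q}$ countries are not vulnerable. In particular, if $Q\ge16(\gamma+1)^2$, then no network is peaceful.*

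To see the idea, suppose that two weak countries have the same strong allies. If one attacks the other, all of those allies can be on the attacking side, and the target is left with its weak allies. When $Q$ is large, weak allies do not suffice. Hence all protected weak countries need different sets of strong allies. These sets cannot be very strong themselves, or they would overwhelm someone else, and so there are too few of them.

Against attackers who can recruit, we have a bound in terms of the leading country's share $s=M_1/M(N)$ alone. Let

$$\Psi(s)=\frac{1+\sqrt s}{1-\sqrt s},\qquad\text{so that}\qquad \gamma<\Psi(s)\iff s>\Big(\frac{\gamma-1}{\gamma+1}\Big)^2.$$

**Theorem 2.** *If $\gamma<\Psi(s)$, then in every network at most $3/(1-\gamma/\Psi(s))$ countries other than country 1 are secure.*

For example, if attackers need a three-to-one superiority, the critical share is one quarter. If the strongest country holds 36 percent of world strength, then no network secures more than twelve other countries, however many there are.

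## 4 Existence of War and Trade Stable Networks

### 4.1 Arbitrary Distributions of Power

Let $\log^*n$ be the number of times that $\ln$ must be applied to $n$ to reach a value of at most 1.

**Theorem 3.** *For each $\gamma>1$ there is a constant $Q_0(\gamma)>0$ for which (a) and (b) hold in every world.*

*(a) If $\gamma>2$ and $Q\le Q_0(\gamma)$, then a secure network exists.*

*(b) If $\gamma\le2$ and $Q\log^*n\le Q_0(\gamma)$, then a secure network exists.*

*In both cases the network is strongly war and trade stable for suitable, arbitrarily small trade payoffs.*

*(c) If $\gamma<2$, then there are a constant $Q_1(\gamma)$ and arbitrarily large worlds with $Q\log^*n\le Q_1(\gamma)$ in which no network is peaceful.*

Theorems 1 and 3 together characterize the distributions of power that can be balanced. For $\gamma>2$ the criterion is the same, up to constants, whether one asks for a peaceful network or for a strongly stable one.

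The network in (a) is a hierarchy. We rank the countries and cut the ranking into segments of nearly equal total strength. Each country is guarded by allies in the segment *below* it, since weaker countries can be combined in enough ways to give everyone a different defense. The last segment guards itself. A country's allies in the segment above need not help it, but they do add to its attacking force. An attack can therefore be about twice as strong as a defense, which explains the number 2. Part (c) shows that this is a real change of regime. When $\gamma<2$, the burden of protection cannot be passed down a long hierarchy.

**Corollary 1.** *Let $M_i=i^{-a}$, and fix any $\gamma>1$. If $0\le a\le1$, a secure network exists for all large $n$. If $a>1$, then in every network all but $n^{o(1)}$ countries are vulnerable.*

So Zipf's law is the most unequal power law that alliances can balance in a large world.

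### 4.2 Worlds with One Great Power

The share in Theorem 2 cannot be lowered.

**Proposition 2.** *Consider a sequence of worlds with $n\to\infty$ and $M_2\ln n/M(N)\to0$, in which $s$ converges to a limit below $\big(\frac{\gamma-1}{\gamma+1}\big)^2$. Then a secure network exists for all large $n$.*

So far we have been free to choose the trade payoffs. We now fix them, as in the symmetric trade model of Jackson and Nei. A *unipolar world* has $m=n-1$ small countries of strength 1 and one great power of strength $hm$. Here $h>0$ is fixed and $m$ is large. Define

$$\psi(p)=\gamma p(1-p)-p,\qquad \kappa=\max_p\psi(p)=\frac{(\gamma-1)^2}{4\gamma}.$$

The condition $h<\kappa$ is the same as $s<\big(\frac{\gamma-1}{\gamma+1}\big)^2$.

**Proposition 3.** *In unipolar worlds, let all countries have the payoff $f(d_i)-cd_i$, where $f$ is concave and may depend on $m$. Suppose that this payoff has a unique maximizer $d^*$, with $d^*/m\to p\in(0,1)$. For all large $m$, a strongly war and trade stable network exists if $h<\psi(p)$, and none exists if $h>\psi(p)$.*

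For instance, let $\gamma=3$ and let the great power hold one fifth of world strength. Then strong stability is possible when each country wants to trade with between one sixth and one half of the others, and impossible when it wants fewer or more. With fewer partners, a country is too weak to face the great power. With more, too many of its defenders are also available to its attacker.

## 5 Stability without Trade

Without trade, an alliance is costly and is kept only for its military value. Jackson and Nei call a network *war-stable* if it is secure and each country would be vulnerable after dropping any one of its alliances. They show that no nonempty network qualifies.

Under that definition a country drops an ally even when doing so allows others to form one alliance and defeat it. We remove this asymmetry. A network is *prudently stable* if it is secure and, for every $jk\in g$, both $j$ and $k$ are exposed at $g-jk$. Let

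$$\kappa_0=\begin{cases}\kappa&\text{if }\gamma\ge2,\\ (\gamma^2-\gamma-1)/\gamma^3&\text{if }1<\gamma<2.\end{cases}$$

**Theorem 4.** *Consider unipolar worlds. If $h<\kappa_0$, a nonempty prudently stable network exists for all large $m$ divisible by three. If $h>\kappa_0$, there is no prudently stable network for any large $m$.*

When $\gamma\ge2$, trade therefore does not enlarge the range of $h$ over which deterrence can be sustained. When $\gamma<2$ it does, since then $\kappa_0<\kappa$. If $\gamma$ is at most the golden ratio, then $\kappa_0\le0$, and no large unipolar world has a prudently stable network.

The reason is that no small country has a military motive to ally with the great power, which can always be recruited against it. The great power must then stand alone. When the defensive advantage is modest, the coalitions that protect small countries are strong enough to defeat it. Trade solves this problem by giving the great power allies.

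## 6 Concluding Remarks

Our results separate the two channels through which trade keeps the peace. When $Q$ is small enough, arbitrarily small gains from trade, suitably placed, sustain peace against arbitrarily large spoils. When $Q$ is large, the first channel fails. A network can then be war and trade stable only if nearly all countries are militarily vulnerable, and are spared because their attackers would lose too much trade.

The shape of a network also reveals which channel is at work. By inequality (2) below, in a peaceful network no country weaker than $M_1/(\gamma+1)^2$ has the same third-party allies as another country. Blocs of small states with identical alliances must therefore owe their peace to something other than deterrence.

We note some limits. The constants in Theorems 1 and 3 are not optimized, and our $Q_0(\gamma)$ is too small to apply to a world of two hundred states. Theorem 2 does have force at that size. We have not determined the best factor in Theorem 3(b) at exactly $\gamma=2$. We have also left aside geography and the choice of military strength.

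## Appendix: Proofs

We use one probabilistic tool (Hoeffding, 1963; McDiarmid, 1989). If $X$ is a function of independent random variables, and changing the $l$-th variable changes $X$ by at most $w_l$, then

$$\Pr\big(|X-\mathbb EX|>x\big)\le2\exp\Big(-2x^2\big/\textstyle\sum_lw_l^2\Big).\tag{H}$$

**Proof of Proposition 1.** If $g$ is secure, there is no winning attack at $g$ or at any $g+jk$. Pairwise stability then gives ES1–ES3 for all spoils.

Conversely, let $g$ be strongly war and trade stable, and take spoils so large that every winning attack is profitable. Then ES1 and ES2 imply (1), so $g$ is secure. If some $i$ were vulnerable to $C$ at $g-ik$, then $C\cup\{k\}$ would defeat $i$ at $g$ with $k$ as the recruit, contrary to (1). Hence ES3 says that no country gains from dropping an alliance, and $g$ is pairwise stable.

For the last statement, take $f_i(d)=2c\min\{d,d_i(g)\}$ with any $c>0$. Then $d_i(g)$ is the unique best degree for each $i$. ∎

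**Proof of Theorem 1.** Suppose that $i$ is not vulnerable and $j\ne i$. Let $C=\bar N_j\setminus\{i\}$ and $C'=\bar N_i\setminus C$. Since $i\in C'$,

$$M(\bar N_j)\le M(C)+M_i\le(\gamma+1)M(C').\tag{2}$$

Let $D=\max_jM(\bar N_j)\ge M_1$. By (2), every country $i$ that is not vulnerable has $M(\bar N_i)\ge D/(\gamma+1)$.

Put $\beta=(\gamma+1)^2\ge4$. We may assume $Q\ge4\beta$, since otherwise the bound exceeds $n$. Let $\tau=QD/(3\beta\ln n)$, so that $\tau\ln n\ge M_1$. Let $F(w)$ be the total strength of the countries with strength at most $w$. By the definition of $Q$,

$$F(w)\le\frac{M_1+w\ln n}{Q}\le\frac{2w\ln n}{Q}\qquad\text{for }w\ge\tau.$$

In particular, $F(\tau)<D/\beta$. Call a country *heavy* if its strength exceeds $\tau$, and *light* otherwise. For each integer $b\ge0$, at most $4\ln n/Q$ countries have strength in $(2^b\tau,2^{b+1}\tau]$. Hence the number $P$ of sets of heavy countries with total strength at most $D$ satisfies

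$$P\le e^{D/\tau}\prod_{l\text{ heavy}}\big(1+e^{-M_l/\tau}\big)\le\exp\Big(\frac{3\beta\ln n}{Q}+\frac{4\ln n}{Q}\sum_{b\ge0}e^{-2^b}\Big)\le n^{4\beta/Q}.$$

Each heavy country forms such a set, so there are at most $P$ heavy countries.

Suppose that two light countries $i$ and $j$ are not vulnerable and have the same heavy allies. Then the set $C'$ in (2) contains only light countries, and so

$$D/(\gamma+1)\le M(\bar N_j)\le(\gamma+1)F(\tau).$$

This contradicts $F(\tau)<D/\beta$. Thus at most $P$ light countries are not vulnerable, which gives the bound $2P$. The last statement follows since $2n^{1/4}<n$ for $n\ge3$. ∎

**Proof of Theorem 2.** Let $A$ be a set of $r\ge4$ secure countries that does not contain 1. (The bound exceeds 3, so smaller sets satisfy it.) Draw an ordered pair of distinct $i,j\in A$ uniformly at random. Let $C=(\bar N_j\cup\{1\})\setminus\{i\}$ and $C'=\bar N_i\setminus C$. For $l\ne1$, put $a_l=\Pr(l\in C)$ and $b_l=\Pr(l\in C')$. We claim that

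$$b_l\le\rho\,a_l(1-a_l),\qquad\text{where }\rho=\frac{r(r-1)}{(r-2)^2}.$$

Let $e$ be the number of allies of $l$ in $A$. If $l\notin A$, then $a_l=e/r$ and $b_l=\frac r{r-1}a_l(1-a_l)$, which suffices. If $l\in A$, write $v=r-1$. Counting pairs gives $rv\,a_l=v+e(v-1)$ and $rv\,b_l=v+e(v-e)$. Therefore

$$(rv)^2a_l(1-a_l)=v^3+(v-1)^2e(v-e)\ge(v-1)^2\,rv\,b_l,$$

which proves the claim.

Let $\mu=M(N)-M_1$ and $\bar a=\sum_{l\ne1}M_la_l/\mu$. Take expectations in (1), and use the claim and the concavity of $x(1-x)$. This gives

$$M_1/\mu+\bar a\le\gamma\rho\,\bar a(1-\bar a).\tag{3}$$

Maximizing over $\bar a$ yields $s/(1-s)\le(\gamma\rho-1)^2/(4\gamma\rho)$, which is equivalent to $\gamma\rho\ge\Psi(s)$. Since $1/\rho\ge1-3/r$, we obtain $1-3/r\le\gamma/\Psi(s)$, as required. ∎

**Proof of Theorem 3.** We first set up what parts (a) and (b) have in common.

*Segments.* Let $t$ attain the minimum defining $Q$, and rescale strengths so that $M_1+M_t\ln n=1$. All strengths are now at most 1. The *base* $\{t,\dots,n\}$ has total strength $1/Q$, and each of its members has strength at most $1/\ln n$.

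We choose constants in the following order, each depending only on $\gamma$ and the earlier ones: a density $p$, a small $\eta\le1/4$, a large $B_0\ge\eta^{-3}$, and a small $Q_0$. Constants implied by $O(\cdot)$ are absolute.

Any list of countries with total strength $W$ and individual strengths at most $w$ can be cut into $L$ consecutive, possibly empty, pieces whose strengths are within $w$ of $W/L$. To do so, put a country in piece $\ell$ if the running total up to and including it lies in $((\ell-1)W/L,\ \ell W/L]$.

Apply this to $1,\dots,n$ with $L=\lfloor M(N)/B_0\rfloor$. We obtain *segments* $S_1,\dots,S_L$ whose strengths are within 1 of $B=M(N)/L\in[B_0,2B_0]$. Their sizes $n_\ell=|S_\ell|$ are at least $B-1$. The last $\lfloor1/(Q(B+1))\rfloor$ segments lie in the base, and we call them *base segments*. Since countries are ranked by strength,

$$\text{every country in a segment after }S_\ell\text{ has strength at most }(B+1)/n_\ell.\tag{4}$$

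Suppose that every member of a segment $S$ has strength at most $\eta^3B/\ln\nu$, for some $\nu\ge2$. Then $\sum_{l\in S}M_l^2\le2\eta^3B^2/\ln\nu$. So by (H), for independent indicators $\xi_l$,

$$\sum_{l\in S}M_l\xi_l\ \text{ is within }\eta B\text{ of its mean, except with probability at most }2\nu^{-4}.\tag{5}$$

We can therefore control $\nu^2$ such sums at once. For a base segment we may take $\nu=n$.

We will give each country $i$ a set $G_i\subset N_i$ of *guards*. Suppose that $M(N_j)\le x$ for all $j$, and that $M(G_i\setminus N_j)\ge y$ for all $i\ne j$. The leader and the recruit together have strength at most 2, so (1) holds if

$$x+2\le\gamma(y-2).\tag{6}$$

*Part (a).* Choose $p=1/q$, where $q$ is an integer with $\gamma(1-p)>2$.

*Step 1: alliances between $S_\ell$ and $S_{\ell+1}$, for $\ell<L$.* Cut $S_{\ell+1}$ into $J=\lfloor\sqrt{n_\ell}\rfloor$ consecutive *bundles* as above. By (4), each has strength at most $4B/J$. Divide $S_\ell$ into consecutive *blocks* of $q$ countries, filling the last block with placeholders. Independently for each bundle and each block, the bundle picks a uniformly random member of the block. Every country in the bundle allies with that member, unless it is a placeholder.

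For $i\in S_\ell$, let $G_i$ be the union of the bundles that pick $i$. A bundle picks a given country with probability $p$, and two given countries with probability at most $p^2$. By (H), each of the at most $n_\ell^2$ quantities $M(G_i)$ and $M(G_i\cap G_j)$ is within $\eta B$ of its mean, except with probability at most $2e^{-\eta^2J/8}$. For large $B_0$ these probabilities sum to less than 1. So we can fix the picks in such a way that, for all distinct $i,j\in S_\ell$,

$$M(G_i)=pB+O(\eta B),\qquad M(G_i\cap G_j)\le p^2B+O(\eta B).\tag{7}$$

*Step 2: alliances within $S_L$.* For small $Q_0$, $S_L$ is a base segment. Link each pair in $S_L$ independently with probability $p$, and let $G_i=N_i\cap S_L$ for $i\in S_L$. The sets $G_j$ for $j\in S_{L-1}$ are already fixed and have strength $pB+O(\eta B)$. By (5) with $\nu=n$, we can fix the links so that (7) holds for all $i\in S_L$ and all $j\ne i$ in $S_{L-1}\cup S_L$.

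Guard sets that lie in different segments are disjoint. So (7) now holds for all distinct $i,j\in N$.

*Step 3: allies in the segment above.* For $j\in S_{\ell+1}$ let $P_j=N_j\cap S_\ell$, and for $j\in S_1$ let $P_j=\emptyset$. Then $N_j=P_j\cup G_j$. For $j\in S_{\ell+1}$ and any set $I$ of consecutive countries in $S_\ell$,

$$M(P_j\cap I)\le pM(I)+2\max_{l\in I}M_l.\tag{8}$$

Indeed, $P_j$ has at most one member in each block. The first two blocks that meet $I$ contribute at most the last term of (8). In any later block that meets $I$, the member of $P_j$ is no stronger than the average member of the preceding block, which lies wholly in $I$.

Taking $I=S_\ell$ gives $M(P_j)\le pB+O(\eta B)$. Next, $P_j$ can meet $G_i$ only if $i\in S_{\ell-1}$. In that case $G_i$ is a union of at most $\sqrt{n_{\ell-1}}$ bundles. Summing (8) over these bundles and using (4), we get, for large $B_0$,

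$$M(P_j\cap G_i)\le pM(G_i)+\frac{2(B+1)}{\sqrt{n_{\ell-1}}}\le p^2B+O(\eta B).$$

*Step 4: security.* The set $G_i$ lies in one segment, while $P_j$ and $G_j$ lie in different segments. So at most one of $P_j$ and $G_j$ meets $G_i$. We may thus take $x=2pB+O(\eta B)$ and $y=p(1-p)B-O(\eta B)$. Since $\gamma(1-p)>2$, (6) holds for small $\eta$.

*Part (b).* Choose $p>0$ with $\gamma(1-p)>1$. Call $S_\ell$ *fine* if all of its members have strength at most $\eta^3B/\ln n_\ell$, and *coarse* otherwise. Base segments are fine.

We claim that at most $\log^*n$ segments are coarse. If $S_\ell$ is coarse and $\ell'<\ell$, then (4) gives $\ln n_\ell>\eta^3n_{\ell'}/2$. Put $y_\ell=\eta^3n_\ell/4$. For large $B_0$, every $y_\ell$ exceeds $\ln(4/\eta^3)>1$, and so

$$y_\ell>(\eta^3/4)\,e^{2y_{\ell'}}\ge e^{y_{\ell'}}.$$

Thus $\log^*y_\ell$ is at least 1 and rises by at least 1 from each coarse segment to the next. Since $y_\ell\le n$, the claim follows.

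For small $Q_0$, there are at least $(\log^*n)/\eta$ base segments. List all members of coarse segments, and cut the list into one piece for each base segment. Each piece has strength at most $\eta(B+1)+1\le3\eta B$. A *region* is a fine segment together with the piece assigned to it, if any. The regions partition $N$.

Within each region, link each pair independently with probability $p$. Let $G_i$ be the set of allies of $i$ in the fine segment of its region. Apply (5) to each region separately, with $\nu=n$ for base segments and $\nu=n_\ell$ for the others. We can fix the links so that (7) holds for all distinct $i,j$. Now $M(N_j)\le M(G_j)+3\eta B$ and $G_i\cap N_j=G_i\cap G_j$. So we may take $x=pB+O(\eta B)$ and $y=p(1-p)B-O(\eta B)$, and (6) holds for small $\eta$.

In both parts, the statement about trade follows from Proposition 1.

*Part (c).* Let $\delta=(2-\gamma)/100$, and let $L$ be large. Put $K_1=1$ and $K_{\ell+1}=K_\ell+4^{K_\ell}$. The world consists of levels $0,\dots,L+1$:

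- Level 0 is a single country of strength 1.
- For $1\le\ell\le L$, level $\ell$ has $4^{K_\ell}$ identical countries with total strength $\delta$.
- Level $L+1$ has $4^{K_{L+1}}$ identical countries with total strength $\delta^2L$.

Thus $K_\ell$ is the number of countries in the levels before $\ell$, and $n=K_{L+2}$. For large $L$, the members of the last level are the weakest and have strength at most $1/\ln n$. Hence $Q\le2/(\delta^2L)$. Since $K_{\ell+1}\le\exp(\exp K_\ell)$, we have $\log^*n\le2(L+1)$. So $Q\log^*n\le8/\delta^2$.

Suppose that $g$ is peaceful, and let $D=\max_jM(\bar N_j)\ge1$. Let $U_i$ and $V_i$ be the strengths of the allies of $i$ in earlier and in later levels, respectively. Alliances are mutual, so

$$\sum_iM_i(V_i-U_i)=0.\tag{9}$$

Divide each of the levels $1,\dots,L$ into classes, placing two countries together when they have the same allies in earlier levels. Level $\ell$ has at most $2^{K_\ell}$ classes. So the countries that are alone in their classes have total strength at most $\sum_\ell\delta2^{-K_\ell}\le\delta$.

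Let $i\ne j$ belong to the same class. When $\bar N_j\setminus\{i\}$ attacks $i$, the defenders have strength at most $\delta+V_i$. Therefore

$$U_j+V_j\le\gamma(\delta+V_i).\tag{10}$$

Also, (2) gives $D/3\le M(\bar N_j)\le3(\delta+V_i)$, and so $V_i\ge D/10$.

Now arrange a class with at least two members in a cycle, and sum (10) around the cycle. The average of $V_i-U_i$ over the class is at least

$$(2-\gamma)D/10-\gamma\delta\ge8\delta D.$$

Members of a class are equally strong, and these classes have total strength at least $\delta(L-1)$. Country 1 has $U_1=0$. The remaining countries have total strength at most $\delta+\delta^2L$, and each has $V_i-U_i\ge-D$. The left side of (9) is thus at least

$$D\big(8\delta^2(L-1)-\delta-\delta^2L\big),$$

which is positive for large $L$. This is a contradiction. ∎

**Proof of Corollary 1.** For $0\le a\le1$, taking $t=\lceil\ln n\rceil$ if $a=1$ and $t=1$ otherwise gives $Q=O(1/\ln n)$. So $Q\log^*n\to0$, and Theorem 3 applies. For $a>1$, fix $T$. The ratios with $t\le T$ tend to infinity with $n$, and those with $t>T$ are at least $1/\sum_{i>T}i^{-a}$. As $T$ is arbitrary, $Q\to\infty$, and Theorem 1 applies. ∎

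**Proof of Proposition 2.** Rescale so that countries $2,\dots,n$ have total strength 1. Then $M_2=o(1/\ln n)$, and $M_1$ tends to some $h<\kappa$. Choose $p$ with $\psi(p)=\kappa$, and link each pair of countries independently with probability $p$. Let $G_i=N_i\setminus\{1\}$.

Since $\sum_{l\ne1}M_l^2\le M_2$, (H) shows that with probability tending to one, $M(G_i)=p+o(1)$ and $M(G_i\cap G_j)=p^2+o(1)$ uniformly over $i\ne j$. Every coalition in (1) then has strength at most $h+p+o(1)$, and faces defenders of strength at least $p(1-p)-o(1)$. Since $h<\psi(p)$, the network is secure. ∎

**Proof of Proposition 3.** The payoff is strictly increasing up to $d^*$ and strictly decreasing afterwards. So a network is pairwise stable exactly when all degrees are at most $d^*$ and the countries of lower degree are all allied with each other. There are at most $d^*$ such countries.

Suppose that strongly stable networks exist for arbitrarily large $m$. Apply (3) to the set $A$ of small countries with degree $d^*$, which has at least $m-d^*$ members. Then $\rho\to1$ and $\bar a\to p$, so $h\le\psi(p)$.

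Conversely, let $h<\psi(p)$, and let $\eta>0$ be small. Link each pair independently with probability $p-\eta$. By (H), for large $m$ there is an outcome in which all degrees are $(p-\eta)m+o(m)$ and any two countries have at most $p^2m$ common allies. Keep adding alliances between unallied countries of degree below $d^*$, until no such pair remains. The result is pairwise stable.

Each country has gained at most $2\eta m$ allies. So every coalition in (1) has strength at most $(h+p)m+o(m)$, and faces defenders of strength at least $(p-p^2-6\eta)m-O(1)$. For small $\eta$ the network is secure, and Proposition 1 applies. ∎

**Proof of Theorem 4.** We take $m$ large enough that $hm\ge1+\gamma$, and begin with a calculation.

**Claim 1.** *The number $\max_{0\le x\le\gamma h}\psi(x)-h$ has the same sign as $\kappa_0-h$.*

*Proof.* The function $\psi$ increases up to $p^*=(\gamma-1)/(2\gamma)$, where it equals $\kappa$. Put $h_0=p^*/\gamma$ and $\kappa_1=(\gamma^2-\gamma-1)/\gamma^3$. If $h\ge h_0$, the number in the claim is $\kappa-h$. If $h<h_0$, it is $\psi(\gamma h)-h=\gamma^3h(\kappa_1-h)$. Both $\kappa-h_0$ and $\kappa_1-h_0$ have the sign of $\gamma-2$, and the claim follows. ∎

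**Claim 2.** *In a prudently stable network, the great power has no allies.*

*Proof.* Suppose that $i$ is allied with 1. Then (1) fails for $i$ in the network without that alliance, for some leader $j$ and recruit $k$. Let $C$ be the attacking coalition. If $1\in C$, the same attack wins at $g$, where it meets the same defenders. If $1\notin C$, let $j$ recruit 1 instead of $k$ at $g$. The attackers gain at least $hm-1\ge\gamma$, while the defenders gain at most 1, so the attack again wins. Either way $i$ is exposed at $g$, a contradiction. ∎

*Nonexistence.* Suppose that prudently stable networks exist for arbitrarily large $m$. The great power is isolated and secure, so $M(\bar N_j)\le\gamma hm$ for every small country $j$. Apply (3) to the set of all small countries. Then $\bar a\le\gamma h$ and $\rho\to1$, so $h\le\max_{0\le x\le\gamma h}\psi(x)$. By Claim 1, $h\le\kappa_0$.

*Existence.* Let $h<\kappa_0$. By Claim 1, the smaller root $p_0$ of $\psi(x)=h$ satisfies $0<p_0<\min\{\gamma h,p^*\}$, and $p^*<1/2$. Take $p$ slightly above $p_0$, and put $z=p-(p+h)/\gamma$. At $p=p_0$ we would have $z=p_0^2$, and $\psi(p)>h$ is equivalent to $z>p^2$. So we may assume that

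$$p<\gamma h,\qquad p^2<z<p/2,\qquad3(p-z)<1.$$

Choose an even integer $d=pm+O(1)$ such that

$$\lambda=\Big\lfloor d+1-\frac{d+1+hm}{\gamma}\Big\rfloor$$

is even. This is possible because raising $d$ by 2 raises the bracketed quantity by the fixed amount $2(1-1/\gamma)\in(0,2)$. Modulo 2, that is a forward or backward step of length at most 1, so $[0,1)$ is reached in a bounded number of steps. We have $\lambda=zm+O(1)$ and

$$\gamma(d-\lambda)<d+1+hm\le\gamma(d+1-\lambda).\tag{11}$$

Divide the small countries into $T=m/3$ triples, indexed by $\mathbb Z_T$. We need a function $\omega:\mathbb Z_T\to\{0,1,2\}$ with $\omega(0)=0$ and $\omega(-x)=\omega(x)$. It must take the value 1 exactly $d-2\lambda$ times and the value 2 exactly $\lambda$ times, and satisfy

$$\sum_x\omega(x)\omega(x+t)\le9p^2T+o(T)\quad\text{uniformly over }t\ne0.\tag{12}$$

To find one, draw $\omega(x)$ independently for $0<x<T/2$, equal to 1 with probability $3(p-2z)$, to 2 with probability $3z$, and to 0 otherwise. Extend by symmetry, with $\omega(T/2)=0$ if $T$ is even. Each draw has mean $3p$. For each $t\ne0$, all but $O(1)$ terms in (12) are products of two independent draws, and each draw affects $O(1)$ terms. By (H), some outcome satisfies (12) and has the required counts up to $o(T)$. The required counts are even, so changing $o(T)$ symmetric pairs of values makes them exact while preserving (12).

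Leave the great power isolated, and form no alliances within triples. Independently for each pair of triples $a,b$, draw a uniformly random perfect matching between them.

- If $\omega(a-b)=1$, form the three matched alliances.
- If $\omega(a-b)=2$, form the other six.
- If $\omega(a-b)=0$, form none.

Every small country now has exactly $d$ allies. Two members of a triple have exactly $\lambda$ common allies, and no country is allied with all three members of a triple.

Consider two countries in different triples $a$ and $b$. Their numbers of common allies in the other triples $x$ are independent, with means $\omega(x-a)\omega(x-b)/3$. By (12) and (H), we can fix the matchings so that all such pairs have at most $p^2m+o(m)$ common allies. For large $m$ this is at most $\lambda-1$.

The network is secure, as we check case by case.

- If a small country recruits the great power against another small country, the attackers have strength at most $d+1+hm$ and the defenders at least $d+1-\lambda$. The attack fails by (11).
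- If it recruits a small country instead, these bounds become $d+2$ and $d-\lambda$. The attack fails by (11) and $hm\ge1+\gamma$.
- A coalition led by the great power consists of itself and at most one recruit. It is contained in a coalition of the first kind.
- An attack on the great power has strength at most $d+2$, which is below $\gamma hm$ for large $m$.

Finally, let $i$ drop any ally $k$. Some other member $j$ of the triple of $i$ is not allied with $k$. If $j$ recruits the great power, a coalition of strength $d+1+hm$ faces exactly $d-\lambda$ defenders, and it wins by (11). So $i$ is exposed at $g-ik$, and the network is prudently stable. ∎
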